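# Multiply Robust Estimator Undoes Regularization: Boundedly Many Hyperparameter Values Span the Path of a Wide Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiply Robust (MR) estimator of the Average Treatment Effect (ATE) has been proposed as a substitute for hyperparameter tuning: a network is trained at many hyperparameter values, and all the fits enter one estimator. That estimator depends on the fits only through their linear span, and we ask what the span contains. For a wide network in a standard high-dimensional model, a bounded number of arbitrary weight-decay values or stopping times reproduce every less regularized fit, including the interpolant. With in-sample predictions, MR then either does not exist or collapses to the unregularized plug-in estimator. Two training checkpoints can make it inconsistent even when the true propensity score and the true outcome regression are both included. With held-out predictions, MR instead competes with hyperparameter values that were never tried, and it can be efficient when every fitted model is inconsistent.

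## 1 | INTRODUCTION

Most estimators of the ATE need one model for the treatment and one for the outcome. The MR estimator [1, 2, 3] accepts a library of each. For parametric models, it is consistent when any one member is correct. Rostami and Saarela [4] proposed filling the library with neural networks trained at different hyperparameter values. They state that MR is consistent if one member is, without requiring sample splitting. They also describe a cost: MR would need a $\sqrt n$-consistent member, whereas Augmented Inverse Probability Weighting (AIPW) needs only two fits that converge faster than $n^{-1/4}$ [5].

Such a library is not a list of unrelated models. Its members are smoothings of the same labels, and MR calibrates every linear combination of them exactly, however large the coefficients. This raises a question that does not arise for a few parametric models. *Which fits does MR use when it is given several points on one regularization path?*

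Existing results do not answer this. Liang and Yan [6] prove efficiency of a cross-fitted empirical likelihood estimator in randomized trials with one learner, and leave several learners for future work. Multiply robust inference with high-dimensional working models is developed in [7]. Selection and aggregation methods [8, 9] rely on a good candidate, or a good mixture, being in the library. Stacking on in-sample predictions has long been known to overfit [10]. Bruns-Smith et al. [11] show that balancing a whole feature vector moves a ridge estimator toward least squares. In our problem only a bounded number of fitted values are balanced.

The closest results on spans come from other fields. Kindermann and Zellinger [12, Theorem 1] prove that $K$ ridge solutions can be combined to fit the data at least as well as $K$ conjugate gradient steps. Proposition 5 of [13] reproduces the ridge path from equally spaced checkpoints, using one more checkpoint than there are distinct positive eigenvalues. We extend the comparison in [12] to arbitrary stopping times and to all less regularized fits. We then use the clustered spectrum of high-dimensional kernel matrices [14] to show that the number of fits needed does not grow with $n$.

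Our main goal is to derive the consequences for MR. With in-sample predictions, multiple robustness fails, and we identify the wrong limit. With held-out predictions, MR has a second-order remainder governed by the best fits on the path, whether or not they were computed.

Section 2 gives the notation and assumptions. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses the scope. The proofs are in the appendix, Section 6.

## 2 | BACKGROUND

Let $O_i=(W_i,A_i,Y_i)$, $i=1,\dots,n$, be independent copies of $O$, whose law may depend on $n$. The treatment $A$ is binary. Write $g(W)=\mathbb E[A|W]$, $Q(a,W)=\mathbb E[Y|A=a,W]$ and $I_a=\{i:A_i=a\}$. The sample mean is $\hat{\mathbb E}$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|v\|_n=\|v\|/\sqrt n$, and $\|\cdot\|_2$ for the population $L^2$ norm. "With high probability" means with probability tending to one.

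### 2.1 | Problem Setup and Assumptions

Under unconfoundedness and consistency, the ATE is $\beta=\mathbb E[Q(1,W)-Q(0,W)]$. Its efficient influence function is

$$\psi(O)=\Big(\frac{A}{g(W)}-\frac{1-A}{1-g(W)}\Big)\big(Y-Q(A,W)\big)+Q(1,W)-Q(0,W)-\beta .$$

**Assumption 1.** For a fixed $\eta>0$, we have $\eta\le g\le1-\eta$, $\mathbb E[Y^4|A,W]\le1/\eta$ and $\mathrm{Var}(Y|A,W)\ge\eta$.

Given a library of models $\hat g^k$ and $\hat Q^l$, let $V_a\subset\mathbb R^n$ be spanned by the constant vector and the vectors $(\hat g^k(W_i))_i$ and $(\hat Q^l(a,W_i))_i$. Positive weights $\omega_i$ are *calibrated* if, for $a=0,1$,

$$\frac1n\sum_{i\in I_a}\omega_iv_i=\hat{\mathbb E}v\qquad\text{for all }v\in V_a. \tag{1}$$

MR *exists* if there are calibrated weights. It uses those that maximize $\sum_i\log\omega_i$, and equals

$$\hat\beta_{MR}=\hat{\mathbb E}[A\omega Y]-\hat{\mathbb E}[(1-A)\omega Y].$$

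This is the empirical likelihood estimator of [1, 2, 4]. By the Lagrange conditions, $1/\omega$ agrees on $I_a$ with an element of $V_a$.

### 2.2 | Regularization Paths of Wide Networks

In the tangent kernel limit [15], a network trained on squared loss from zero initial output is a kernel method. Take inputs $z_i$, labels $y$, a kernel $k$, and an invertible Gram matrix $G$. With $k_z=(k(z,z_i))_i$, the fits are

$$h_t(z)=k_z^TG^{-1}\phi_t(G)y,\qquad 
\phi_t(s)=\begin{cases}1-e^{-ts}&\text{(early stopping at time }t),\\ ts/(1+ts)&\text{(weight decay with penalty }1/t).\end{cases}$$

Larger $t$ means less regularization. We put $\phi_\infty=1$, so that $h_\infty$ interpolates the labels. A list of hyperparameter values for a network always refers to one of these two paths.

**Assumption 2.** $W$ is uniform on $\{-1,1\}^p$, and $\log n/\log p\to\gamma$ for a non-integer $\gamma>1$. The propensity fits $\hat g_t$ use labels $A$ and kernel $\kappa(w^Tw'/p)$. The outcome fits $\hat Q_t$ use labels $Y$ and kernel $\kappa(w^Tw'/p)+aa'$. Here $\kappa(x)=\sum_{m\ge0}\kappa_mx^m$, with all $\kappa_m>0$ and $\kappa(1)<\infty$.

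This covers two-layer networks with a Lipschitz activation whose Hermite coefficients are all nonzero. The term $aa'$ lets the treatment enter the output layer linearly. The true $Q$ need not be additive.

Put $\ell=\lfloor\gamma\rfloor$, and let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $\ell$. Assumptions 1 and 2 are in force in all asymptotic statements except Lemma 2, which needs only Assumption 1.

## 3 | MULTIPLY ROBUST ESTIMATOR ON A REGULARIZATION PATH

### 3.1 | What the Library Spans

**Lemma 1.** Let $0<t_1<\dots<t_K<\infty$, and let $\sigma_1,\dots,\sigma_K>0$ be arbitrary. For either path and every $t\in[t_K,\infty]$, there are $c_1,\dots,c_K$ such that

$$\Big|\phi_t(s)-\sum_kc_k\phi_{t_k}(s)\Big|\le\prod_k|1-s/\sigma_k|\qquad\text{for all }s>0 .$$

For weight decay and $0<t\le t_1$, the same holds with $\prod_k|1-\sigma_k/s|$ on the right.

The bound does not involve the hyperparameter values. This leads to a sharp comparison that holds for every kernel and data set.

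**Theorem 3.1.** For either path, any $0<t_1<\dots<t_K<\infty$, and any $t\in[t_K,\infty]$,

$$\min_c\Big\|\phi_t(G)y-\sum_kc_k\phi_{t_k}(G)y\Big\|\le\min\big\{\|P(G)y\|:\deg P\le K,\ P(0)=1\big\}.$$

For $t=\infty$, the supremum of the left side over $t_1,\dots,t_K$ equals the right side.

The right side is the residual after $K$ steps of the minimal residual form of conjugate gradients. For wide networks it is negligible after a bounded number of steps.

**Theorem 3.2.** There is an integer $K_0$, depending only on $\gamma$, for which the following holds with high probability for both networks. For all $K\ge K_0$, all $0<t_1<\dots<t_K<\infty$, and all *reachable* $t$, there are $c_1,\dots,c_K$ with

$$\sup_z\Big|h_t(z)-\sum_kc_kh_{t_k}(z)\Big|\le\frac1n .$$

For weight decay, every $t\in(0,\infty]$ is reachable. For early stopping, every $t\in[t_{K_0},\infty]$ is reachable.

### 3.2 | In-Sample Predictions

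Suppose that the networks are trained on $O_1,\dots,O_n$. Define

$$\hat\beta_\infty=\hat{\mathbb E}\big[\hat Q_\infty(1,W)-\hat Q_\infty(0,W)\big],\qquad 
\beta^*=\frac{\mathbb E[(A-\Pi g(W))Y]}{\mathbb E[(A-\Pi g(W))^2]} .$$

**Theorem 3.3.** Whatever else the library contains, the following hold with high probability.

(a) If it contains the propensity network at any $K_0$ distinct values, then MR does not exist.

(b) If it contains the outcome network at any $K_0$ distinct values, then either MR does not exist or $|\hat\beta_{MR}-\hat\beta_\infty|\le4/n$.

Moreover, $\hat\beta_\infty-\beta^*\xrightarrow{p}0$.

Thus the other models are ignored, even if they are the true ones. The next theorem shows that two values can be enough, and that the collapse does occur in cases where MR exists.

**Theorem 3.4.** Consider early stopping with $t=p^{-\theta}$, where $0<\theta<\gamma-\ell$.

(a) Both $\hat g_t-\Pi g$ and $\hat g_{2t}-\Pi g$ tend to zero in $\|\cdot\|_n$, in probability. If the library contains both fits, then with high probability MR does not exist.

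(b) Let $g$ and $Q$ be fixed functions of finitely many coordinates. Let $Y=Q(A,W)+e$, with $e$ standard normal and independent of $(A,W)$. Put $f^*=\Pi\,\mathbb E[Y-\beta^*A|W]$, and suppose that $1,g,Q(a,\cdot),f^*$ are linearly independent for each $a$. Then MR exists with high probability for both libraries below, and

$$\hat\beta_{MR}\xrightarrow{p}\begin{cases}\beta&\text{for the library }\{g,\ Q,\ \hat Q_t\},\\ \beta^*&\text{for the library }\{g,\ Q,\ \hat Q_t,\ \hat Q_{2t}\}.\end{cases}$$

*Remark 1.* Section 4 gives a case with $\beta^*\ne\beta$. Therefore Lemmas 2 and 3 and Theorem 3.1 of [4] need an additional condition on the library. The parametric theory of [1, 2, 3] is not affected.

### 3.3 | Held-Out Predictions

Now suppose that the library is trained on an independent sample of size $n$ from the same law. The first result applies to arbitrary learners. It allows their predictions to be as collinear as one likes.

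**Lemma 2.** Let the library have bounded size, and suppose that

$$\max_{0\ne v\in V_a}\ \max_i|v_i|/\|v\|\xrightarrow{p}0,\qquad a=0,1. \tag{2}$$

Let $\tilde g$ and $\tilde Q$ be linear combinations of the propensity and outcome models, with coefficients that may depend on the training sample and the true law. Suppose that, for a constant $C$ and with high probability,

$$\eta/4\le\tilde g(W_i)\le1-\eta/4,\qquad|\tilde Q(a,W_i)|\le C\qquad\text{for all }i,a.$$

If $\|\tilde g-g\|_2=O_p(\epsilon_n)$ and $\max_a\|\tilde Q(a,\cdot)-Q(a,\cdot)\|_2=O_p(\delta_n)$, where $\epsilon_n\ge n^{-1/2}$, then MR exists with high probability and

$$\hat\beta_{MR}-\beta=\hat{\mathbb E}\psi+O_p\big(\epsilon_n(\epsilon_n+\delta_n)\big). \tag{3}$$

In particular, two $o(n^{-1/4})$ rates suffice for MR, as they do for AIPW.

**Theorem 3.5.** Fix $K\ge K_0$. Let the library consist of each network at $K$ distinct values, which may depend on $n$ and on the training sample. Let $t$ and $t'$ be reachable values for the two networks, which may also depend on the true law. Suppose that, with high probability, $\eta/2\le\hat g_t(W_i)\le1-\eta/2$ and $|\hat Q_{t'}(a,W_i)|\le C$ for all $i,a$. If $\hat g_t$ and $\hat Q_{t'}$ have $L^2$ errors $O_p(\epsilon_n)$ and $O_p(\delta_n)$, with $\epsilon_n\ge n^{-1/2}$, then MR exists with high probability and (3) holds.

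The fits $\hat g_t$ and $\hat Q_{t'}$ need not be in the library. Nothing is assumed about the accuracy of the fits that are.

**Corollary 1.** Suppose that $Q(a,w)=\beta a+q(w)$, that $g$ and $q$ are polynomials of degree at most $j$, and that $\gamma>4j$. Train each network at any $K_0$ distinct weight-decay values. Then

$$\sqrt n\,(\hat\beta_{MR}-\beta)\big/\sqrt{\mathbb E\psi^2}\xrightarrow{d}N(0,1).$$

*Remark 2.* Exchanging the two samples and averaging the estimates gives (3) with the mean of $\psi$ over all $2n$ observations. No efficiency is then lost to splitting.

## 4 | EXAMPLES

**Correct models, wrong answer.** Let $\chi=w_1\cdots w_{\ell+1}$, and take

$$g=\tfrac12+\tfrac14\chi,\qquad Q(a,w)=\chi+w_1+\chi w_{\ell+2},$$

with standard normal noise. The treatment has no effect, so $\beta=0$. Here $\Pi g=1/2$, $\beta^*=\mathbb E[\chi Q]=1$ and $f^*=w_1-1/2$, so Theorem 3.4(b) applies. With both true models and one in-sample checkpoint, MR converges to 0. After the second checkpoint is added, it converges to 1.

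**Wrong models, efficient answer.** In Corollary 1, take penalties $1/t_k\ge n^2$. Since $|h_t(z)|\le t\|k_z\|\|y\|=O_p(tn)$, every fit in the library tends uniformly to zero. No selection or convex combination of these fits estimates $g$ consistently. MR is nevertheless efficient.

## 5 | DISCUSSION

In the model studied here, MR largely discards the hyperparameter values that it is given. It calibrates on the path through them. With held-out predictions, this supports the proposal of [4] in a strong form, because the grid need not contain a good value. With in-sample predictions, the path ends at the labels, and calibrating on the labels removes the protection of the correct models.

The negative results in Theorem 3.3 use only (1) and positivity of the weights. They therefore also apply to entropy balancing on the same library. A simple diagnostic is to regress $A$ and $Y$ on the in-sample predictions. Uniformly small residuals signal nonexistence and collapse, respectively.

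The scope has limits. Lemmas 1 and 2 and Theorem 3.1 are general, but the other results concern the kernel limit under Assumption 2. They do not cover the finite, $L_1$-penalized networks simulated in [4]. They also assume exact fits and exact calibration, and the coefficients $c_k$ can be very large. Our $K_0$ is not optimized. How much optimization error or calibration slack removes these effects is a question for further work.

## 6 | APPENDIX

We write $\lesssim$ for inequality up to a constant that does not depend on $n$. We write $o^*(1)$ for a term that is $O_p(p^{-c'})$ for some $c'>0$.

*Proof of Lemma 1.* **Weight decay.** Put $\lambda_k=1/t_k$ and $\lambda=1/t$. We may assume that $\lambda$ is none of the $\lambda_k$. Define

$$E(s)=\frac{s}{s+\lambda}\prod_k\frac{(s-\sigma_k)(\lambda-\lambda_k)}{(s+\lambda_k)(\lambda+\sigma_k)} .$$

The function $E(s)/s$ vanishes at infinity, has simple poles at $-\lambda$ and the $-\lambda_k$, and has residue 1 at $-\lambda$. Partial fractions give $E=\phi_t-\sum_kc_k\phi_{t_k}$. If $\lambda\le\lambda_k$, the $k$th factor has modulus at most $|1-s/\sigma_k|$. If $\lambda\ge\lambda_k$, its modulus is at most $|1-\sigma_k/s|$.

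**Early stopping.** On functions of $x$, define $L_0=I$, $L_1=\partial_x$, and $L_{j+1}=(1+\partial_x/\sigma_j)L_j$ for $1\le j\le K$. Since

$$(1+\partial_x/\sigma)f=\sigma^{-1}e^{-\sigma x}(e^{\sigma x}f)',$$

Rolle's theorem puts a zero of $L_{j+1}f$ strictly between any two zeros of $L_jf$.

Let $\mathcal N=\ker L_{K+1}$, which has dimension $K+1$. If $f\in\mathcal N$ has $K+1$ zeros, then $L_jf$ has a zero for each $j\le K$. Uniqueness for first-order equations gives $L_Kf=0$, then $L_{K-1}f=0$, and finally $f=0$. Hence, with $t_0=0$, there are $c_k\in\mathcal N$ such that $c_k(t_j)=1\{j=k\}$ for $0\le j\le K$. These functions do not depend on $s$.

Fix $s>0$, and put

$$f(x)=1-e^{-sx}-\sum_{k=1}^Kc_k(x)\phi_{t_k}(s).$$

Then $f$ vanishes at $t_0,\dots,t_K$. Also $L_{K+1}f=sP(s)e^{-sx}$, where $P(s)=\prod_k(1-s/\sigma_k)$. Rolle's theorem gives $t_K\ge x_1\ge\dots\ge x_K\ge0$ with $L_jf(x_j)=0$. For $x\ge x_j$,

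$$L_jf(x)=\int_{x_j}^x\sigma_je^{-\sigma_j(x-u)}L_{j+1}f(u)\,du,$$

so $\int_{x_j}^\infty|L_jf|\le\int_{x_j}^\infty|L_{j+1}f|$. Chaining these bounds gives, for $t\ge t_K$,

$$|f(t)|\le\int_{x_1}^\infty|f'|\le\int_0^\infty s|P(s)|e^{-sx}dx=|P(s)| .$$

Take $c_k=c_k(t)$. Every element of $\mathcal N$ has a finite limit at infinity, which covers $t=\infty$. □

*Proof of Theorem 3.1.* Factor $P(s)=\prod_k(1-\zeta_ks)$ over $\mathbb C$. Replace each $\zeta_k$ by its real part, and delete the factors whose real part is nonpositive. Neither operation increases $|P(s)|$ for $s>0$. Apply Lemma 1 with as many $t_k$ as there are remaining factors. If none remain, use $|\phi_t|\le1$. The spectral theorem gives the inequality.

For sharpness, take $t_k=k\tau$. The span of the $\phi_{t_k}$ has the basis $((1-e^{-\tau s})/\tau)^j$ for early stopping, and $s^j/\prod_k(1+k\tau s)$ for weight decay, where $1\le j\le K$. Both tend to $s^j$ as $\tau\to0$. If $Gy,\dots,G^Ky$ are independent, the left side therefore tends to the right side. If they are dependent, invertibility of $G$ makes both sides zero. □

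We use three published facts. In the first two, $X$ is an $n\times N$ matrix with independent rows satisfying $\mathbb EX_iX_i^T=I$ and $\|X_i\|^2=N$.

- **(F1)** If $N\log n=o(n)$, then $\|X^TX/n-I\|=O_p(\sqrt{N\log n/n})$ [16, Theorem 5.41].
- **(F2)** Let $m=N^{-1}\mathbb E\max_i\sum_{j\ne i}(X_i^TX_j)^2$. If $m\log n=o(N)$, then $\mathbb E\|XX^T/N-I\|\lesssim\sqrt{m\log n/N}$ [16, Theorem 5.62].
- **(F3)** A polynomial $f$ of degree at most $d$ on the uniform cube satisfies $\|f\|_r\le(r-1)^{d/2}\|f\|_2$ for $r\ge2$ [17, Theorem 9.21].

Put $\chi_S(w)=\prod_{j\in S}w_j$ and $N_d=\binom pd$. Let $\Phi_d=(\chi_S(W_i))_{i,|S|=d}$ be formed from the training sample. The matrix $\Phi=[\Phi_0,\dots,\Phi_\ell]$ has $N\asymp p^\ell$ columns. Fix $D=4\ell+4$, and let $\bar\kappa(x)=\sum_{m\le D}\kappa_mx^m$.

We have $(w^Tw'/p)^m=\mathbb E_S[\chi_S(w)\chi_S(w')]$, where $S$ contains the indices that occur an odd number of times in $m$ uniform draws. Since $\Pr(|S|=m)\to1$,

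$$\bar\kappa(w^Tw'/p)=\sum_{d\le D}\frac{\mu_d}{N_d}\sum_{|S|=d}\chi_S(w)\chi_S(w'),\qquad\mu_d\to\kappa_d. \tag{4}$$

Let $G_g$ and $G_Q=G_g+AA^T$ be the two Gram matrices. The next lemma is a version of the decomposition in [14].

**Lemma 3.** Fix $0<c<\frac12\min\{\gamma-\ell,\ell+1-\gamma\}$. With high probability:

(i) $\|\Phi^T\Phi/n-I\|\le p^{-c}$, and $\|\Phi_d\Phi_d^T/N_d-I\|\le p^{-c}$ for $\ell<d\le D$.

(ii) $|(\kappa-\bar\kappa)(w^Tw'/p)|\le p^{-2\ell-2}$ for the covariates $w,w'$ of any two different observations, including held-out ones.

(iii) $G_g=\Phi\Lambda\Phi^T+bI+\Delta$ with $\|\Delta\|\le p^{-c}$. Here $\Lambda$ is diagonal with entries $\mu_d/N_d$, and $b=\kappa(1)-\sum_{d\le\ell}\mu_d$ has a positive limit.

*Proof.* The first bound is (F1). For two rows of $\Phi_d$, the inner product is, given one of them, a polynomial of degree $d$ with $L^2$ norm $\sqrt{N_d}$. Applying (F3) with $r=2\log n$ and a union bound gives $m\lesssim n(\log n)^d$. Now (F2) proves the rest of (i).

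By Hoeffding's inequality, all the pairs in (ii) satisfy $|w^Tw'|/p\le\sqrt{6\log n/p}$ with high probability. Since $|(\kappa-\bar\kappa)(x)|\le\kappa(1)|x|^{D+1}$, this proves (ii).

The off-diagonal entries in (ii) form a matrix of norm at most $np^{-2\ell-2}\le p^{-\ell-1}$. Part (iii) follows from (4) and from (i) with a slightly larger $c$. □

*Proof of Theorem 3.2.* The nonzero eigenvalues of $\Phi\Lambda\Phi^T$ are those of $\Lambda^{1/2}\Phi^T\Phi\Lambda^{1/2}$, which lies between $(1\pm p^{-c})n\Lambda$. By Weyl's inequality, the spectrum of $G_g$ lies in $\ell+2$ intervals of relative width $O(p^{-c})$. Their centres are $b$ and $b+n\mu_d/N_d$ for $d\le\ell$. By rank-one interlacing, at most $\ell+2$ eigenvalues of $G_Q$ lie outside these intervals.

Put $J=2\ell+4$ and $c_1=c/(2\gamma)$. For large $n$, either spectrum is therefore covered by $J$ intervals $\sigma_j(1\pm n^{-c_1})$, where $\sigma_1\le\dots\le\sigma_J$ and $2\sigma_J/\sigma_1\le n^2$. The same is true of the reciprocals of the eigenvalues.

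Choose integers $m_j$ recursively so that $c_1m_j\ge3+2\sum_{i<j}m_i$, and let $P(s)=\prod_j(1-s/\sigma_j)^{m_j}$. On the $j$th interval, $|1-s/\sigma_i|$ is at most $n^2$ for $i<j$, at most $n^{-c_1}$ for $i=j$, and at most 1 for $i>j$. Hence $|P|\le n^{-3}$ on the spectrum. Its degree $K_1=\sum_jm_j$ depends only on $\gamma$. Applied to the reciprocals, the construction gives $K_1$ factors of the form $|1-\sigma/s|$ whose product is at most $n^{-3}$ on the spectrum.

Take $K_0=2K_1$. For reachable $t$, either $K_1$ of the $t_k$ are at most $t$, or the path is weight decay and $K_1$ of them are at least $t$. Lemma 1 gives $E=\phi_t-\sum_kc_k\phi_{t_k}$ with $\|E(G)\|\le n^{-3}$. Positive definiteness gives $k_z^TG^{-1}k_z\le k(z,z)$, and $G\succeq bI/2$. Thus

$$|k_z^TG^{-1}E(G)y|\lesssim n^{-3}\|y\| .$$

Finally, $\|y\|\lesssim\sqrt n$ with high probability. □

**Lemma 4.** Let $H$ project onto the columns of $\Phi$, and put $\tilde\beta=A^T(I-H)Y/A^T(I-H)A$.

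(i) For $y=A$ or $y=Y$, we have $\|Hy-\Pi\mathbb E[y|W]\|_n=o^*(1)$.

(ii) With high probability $\|(I-H)A\|_n^2\ge\eta/4$. Also $\tilde\beta=\beta^*+o^*(1)$.

(iii) Uniformly in $v\in\mathbb R^n$,

$$A^TG_Q^{-1}v=\frac{A^T(I-H)v}{A^T(I-H)A}+o^*(1)\|v\|_n .$$

*Proof.* Let $u=y-\Pi\mathbb E[y|W]$. The vector $\Phi^Tu$ is a sum of independent centred terms, and $\mathbb E\|\Phi^Tu\|^2\le nN\,\mathbb Ey_1^2$. Lemma 3(i) gives $\|Hu\|_n^2=O_p(N/n)$, which is (i).

Part (ii) follows from (i), Chebyshev's inequality, and

$$\mathbb E[(A-\Pi g)A]=\mathbb E(A-\Pi g)^2\ge\mathbb E[g(1-g)]\ge\eta/2.$$

Lemma 3 gives $\|G_g^{-1}-(I-H)/b\|\lesssim p^{-c}+p^\ell/n$. Substituting this into $G_Q^{-1}A=G_g^{-1}A/(1+A^TG_g^{-1}A)$ proves (iii). □

Every linear combination $h$ of outcome fits is additive in $a$. If its in-sample values are $v$, then

$$h(1,w)-h(0,w)=A^TG_Q^{-1}v. \tag{5}$$

*Proof of Theorem 3.3.* (a) By Theorem 3.2 with $t=\infty$, some $v\in V_1$ has $\max_i|v_i-A_i|\le1/n$. The left side of (1) is at least $1-1/n$, and the right side is at most $\hat{\mathbb E}A+1/n$. This is impossible once there are three controls.

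(b) Let $h$ be any linear combination of the outcome models. In each arm the numbers $\omega_i/n$ are positive and sum to one. So (1) gives

$$\big|\hat\beta_{MR}-\hat{\mathbb E}[h(1,W)-h(0,W)]\big|\le2\max_i|Y_i-h(A_i,W_i)|. \tag{6}$$

Take $h$ within $1/n$ of $\hat Q_\infty$. Lastly, (5) and Lemma 4 give $\hat\beta_\infty=\beta^*+o^*(1)$. □

The next lemma controls the MR weights without a Taylor expansion.

**Lemma 5.** Let $\omega$ be the MR weights on $I_a$, and let $\omega^\circ\le1/c_0$ be other calibrated weights. Let $v\in V_a$ satisfy $v\ge c_0>0$ on $I_a$. With $B=\{i\in I_a:\omega_i>2/c_0\}$,

$$\frac{c_0}4\sum_B\omega_i+\frac{c_0^2}4\sum_{I_a\setminus B}(\omega_i-\omega_i^\circ)^2\le\frac1{c_0^2}\sum_{I_a}(v_i-1/\omega_i^\circ)^2 .$$

*Proof.* Put $d=\omega-\omega^\circ$. Both sets of weights satisfy (1), and $v-1/\omega$ agrees on $I_a$ with an element of $V_a$. Hence $\sum_{I_a}d_i(v_i-1/\omega_i)=0$. On $B$, the summand is at least $c_0\omega_i/4$. Off $B$, it equals

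$$\frac{d_i^2}{\omega_i\omega_i^\circ}+d_i(v_i-1/\omega_i^\circ)\ \ge\ \frac{c_0^2}4d_i^2-\frac1{c_0^2}(v_i-1/\omega_i^\circ)^2 .$$

Summing proves the claim. □

For the propensity network put $\Psi=\Phi$, and for the outcome network put $\Psi=[\Phi,A]$. Let $H_\Psi$ project onto the columns of $\Psi$.

**Lemma 6.** Let $t$ be as in Theorem 3.4. For either network, $\phi_t(G)$ and $\phi_{2t}(G)$ are within $o^*(1)$ of $H_\Psi$ in operator norm. If $\max_i|y_i|=O_p(\log n)$, then

$$h=\frac{h_{2t}-e^{-tb}h_t}{1-e^{-tb}}\qquad\text{satisfies}\qquad\max_i|h(z_i)-y_i|=o^*(1).$$

*Proof.* We work on the high-probability events of Lemmas 3 and 4(ii), with $\|y\|\lesssim\sqrt n$. There $\Psi^T\Psi\gtrsim nI$ and $G=\Psi\Lambda'\Psi^T+bI+\Delta$, where $\Lambda'$ is diagonal with entries $\gtrsim p^{-\ell}$. Each eigenvalue of $G$ is thus either within $p^{-c}$ of $b$ or at least $\nu$, where $\nu\asymp np^{-\ell}$.

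By the Davis–Kahan theorem, the spectral projector of the large eigenvalues is within $o^*(1)$ of $H_\Psi$. Also $t\to0$ and $t\nu\to\infty$, both at polynomial rates. This proves the first claim.

The residual vector of $h$ is $r(G)y$, where

$$r(s)=e^{-ts}\,\frac{e^{-ts}-e^{-tb}}{1-e^{-tb}} .$$

The large eigenvalues contribute a vector of norm $\lesssim\sqrt n\,e^{-t\nu}/t=o^*(1)$. Let $\Gamma$ be the circle of radius $\rho=2p^{-c}$ around $b$. The remaining contribution to coordinate $i$ has modulus at most

$$\frac1{2\pi}\int_\Gamma|r(\zeta)|\,\big|((G-\zeta)^{-1}y)_i\big|\,|d\zeta|. \tag{7}$$

On $\Gamma$ we have $|r|\lesssim\rho$ and $\|(G-\zeta)^{-1}\|\le2/\rho$. Let the subscript $-i$ denote deletion of observation $i$. For non-real $\zeta$, the Schur complement formula gives

$$((G-\zeta)^{-1}y)_i=((G-\zeta)^{-1})_{ii}\Big(y_i-\sum_{j\ne i}\alpha_jk(z_i,z_j)\Big),\qquad\alpha=(G_{-i}-\zeta)^{-1}y_{-i}. \tag{8}$$

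Deleting a row changes $\Psi^T\Psi$ by at most $N+1=o(n)$ in norm. So every $G_{-i}$ has the spectral structure above, and $\|\alpha\|\lesssim\sqrt n/\rho$.

Consider the polynomial $F(w)=\sum_{j\ne i}\alpha_j\bar\kappa(w^TW_j/p)$. Its coefficients of degree at most $\ell$, together with $\sum_{j\neq i}\alpha_jA_j$ for the outcome network, form the vector $\xi=\Lambda'\Psi_{-i}^T\alpha$. Since

$$\Psi_{-i}\xi=y_{-i}+(\zeta-b-\Delta_{-i})\alpha$$

has norm $\lesssim\sqrt n$, we get $\|\xi\|\lesssim1$. By (4) and Lemma 3(i), the higher-degree part of $F$ has squared norm $\lesssim\|\alpha\|^2p^{-\ell-1}\lesssim np^{2c-\ell-1}\to0$. Hence $\|F\|_2\lesssim1$. By Lemma 3(ii) and the bound on $\xi$, the sum in (8) equals $F(W_i)+O(1)$.

Put $Z_{i,\zeta}=|F(W_i)|/\|F\|_2$, with $0/0=0$. Without conditioning on any event, $F$ is independent of $W_i$. Applying (F3) to its real and imaginary parts shows that $\mathbb EZ_{i,\zeta}^m$ is bounded for each fixed $m$. By Jensen's inequality and a union bound, the average of $Z_{i,\zeta}$ over $\Gamma$ is $O_p(n^{1/m})$ uniformly in $i$. Thus (7) is $O_p(\rho n^{1/m})$ uniformly in $i$, and this is $o^*(1)$ for large $m$. □

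*Proof of Theorem 3.4.* (a) Convergence follows from Lemmas 4(i) and 6. Lemma 6 also gives $v\in V_1$ with $\max_i|v_i-A_i|=o^*(1)$. This contradicts (1), since $\hat{\mathbb E}A\le1-\eta/2$ with high probability.

(b) **The span.** We have $H_\Psi Y=\tilde\beta A+H(Y-\tilde\beta A)$. Let $h$ be as in Lemma 6. By that lemma, (5) and Lemma 4, the coefficient of $a$ is $\beta^*+o^*(1)$ in both $\hat Q_t$ and $h$. Moreover,

$$\|\hat Q_t(0,W)-f^*(W)\|_n=o^*(1),\qquad\|h(0,W)-(Y-\beta^*A)\|_n=o^*(1). \tag{9}$$

For the larger library, $V_a$ is spanned by the constant and the coordinates of $\hat U_i=(g,Q(a,\cdot),\hat Q_t(0,\cdot),h(0,\cdot))(W_i)$.

**Existence.** The vector $U=(g(W),Q(a,W),f^*(W),Y-\beta^*A)$ has a fixed law. For every unit vector $u$,

$$\mathbb E\big[1\{A=a\}\,(u^T(U-\mathbb EU))_+\big]>0 .$$

If $u_4\ne0$, this holds because the noise is normal. Otherwise it follows from linear independence and positivity. By continuity, the minimum over $u$ is positive.

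By (9) and the law of large numbers, the sample version based on $\hat U$ converges uniformly in $u$. So with high probability $\hat{\mathbb E}\hat U$ is interior to the convex hull of $\{\hat U_i:i\in I_a\}$. An interior point is a convex combination with all weights positive. Thus MR exists for both libraries.

**The larger library.** Inequality (6) and Lemma 6 give $\hat\beta_{MR}=\beta^*+o^*(1)$.

**The smaller library.** Consider the treated arm. Put $X=(1,g,Q(1,\cdot),f^*)(W)$, and let $\hat X$ have $\hat Q_t(0,\cdot)$ in place of $f^*$. Define

$$\omega_i^\circ=\frac{1+X_i^T\xi}{g(W_i)},\qquad\xi=\hat{\mathbb E}[A\hat XX^T/g]^{-1}\,\hat{\mathbb E}[(1-A/g)\hat X]. \tag{10}$$

These weights satisfy (1). By (9), the inverted matrix tends to $\mathbb EXX^T\succ0$, and $\xi=o^*(1)$. As $X$ is bounded, $\max_i|\omega_i^\circ-1/g(W_i)|=o^*(1)$.

Lemma 5 with $v=g$ and $c_0=\eta/4$ shows that $n^{-1}\sum_B\omega_i$ and $n^{-1}\sum_{I_1\setminus B}(\omega_i-1/g(W_i))^2$ are $o^*(1)$. Use $\max_i|e_i|=O_p(\sqrt{\log n})$ on $B$, and Cauchy–Schwarz off $B$. This gives $\hat{\mathbb E}[A\omega e]=\hat{\mathbb E}[Ae/g]+o_p(1)=o_p(1)$. By calibration,

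$$\hat{\mathbb E}[A\omega Y]=\hat{\mathbb E}Q(1,W)+\hat{\mathbb E}[A\omega e]\xrightarrow{p}\mathbb EQ(1,W).$$

The control arm is the same, with $1-g$ in place of $g$. □

*Proof of Lemma 2.* Again consider the treated arm. Choose a basis of $V_1$ whose rows $X_i$ satisfy $\hat{\mathbb E}XX^T=I$. Condition (2) says that $\max_i\|X_i\|^2=o_p(n)$.

Condition on the training sample and the $W_i$. The vector $\hat{\mathbb E}[(1-A/g)X]$ has second moment $O(1/n)$. The matrix $\hat{\mathbb E}[AXX^T/g]$ has mean $I$, and its entries have variance $\lesssim n^{-2}\sum_i\|X_i\|^4=o_p(1)$.

So (10), with $\hat X=X$, has $\|\xi\|=O_p(n^{-1/2})$ and $\max_i|X_i^T\xi|=o_p(1)$. With high probability these weights are positive, and MR exists. Also $\|\omega^\circ-1/g\|_n=O_p(n^{-1/2})$. Lemma 5 with $v=\tilde g$ and $c_0=\eta/4$ gives

$$\frac1n\sum_B\omega_i+\frac1n\sum_{I_1\setminus B}\big(\omega_i-1/g(W_i)\big)^2=O_p(\epsilon_n^2). \tag{11}$$

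Put $e=Y-Q(A,W)$ and $R=Q(1,\cdot)-\tilde Q(1,\cdot)$. Calibration on $\tilde Q(1,\cdot)$ gives

$$\hat{\mathbb E}[A\omega Y]-\hat{\mathbb E}\Big[\frac{Ae}g+Q(1,W)\Big]=\hat{\mathbb E}\Big[A\Big(\omega-\frac1g\Big)e\Big]+\hat{\mathbb E}\Big[A\Big(\omega-\frac1g\Big)R\Big]+\hat{\mathbb E}\Big[\Big(\frac Ag-1\Big)R\Big].$$

The weights depend only on the training sample and the $(W_i,A_i)$. Given these, the first term is centred. By (11) and $\sum_B\omega_i^2\le(\sum_B\omega_i)^2$, its variance is $O_p(\epsilon_n^2/n+\epsilon_n^4)$.

The second term is $O_p(\epsilon_n\delta_n+\epsilon_n^2)$, by Cauchy–Schwarz off $B$ and boundedness of $R$ on $B$. The third is centred given the training sample, and is $O_p(\delta_n/\sqrt n)$. Since $\epsilon_n\ge n^{-1/2}$, subtracting the same expansion for the controls proves (3). □

*Proof of Theorem 3.5.* Theorem 3.2 supplies $\tilde g$ and $\tilde Q$ within $1/n$ of $\hat g_t$ and $\hat Q_{t'}$. It remains to check (2).

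Write $W_j'$ for the training covariates. Each $v\in V_a$ lists the values $f(W_i)$ of a function

$$f(w)=\alpha_0+\sum_{j=1}^n\alpha_j\kappa(w^TW'_j/p).$$

The pairs $(\alpha_0,\alpha)$ range over a space of dimension at most $2K+1$ that is determined by the training sample. Let $F$ be the same expression with $\bar\kappa$ in place of $\kappa$. Its part of degree $\ell+1$ and Lemma 3(i) give

$$\|F\|_2\ge\frac{\mu_{\ell+1}}{N_{\ell+1}}\|\Phi_{\ell+1}^T\alpha\|\gtrsim p^{-(\ell+1)/2}\|\alpha\| .$$

By Lemma 3(ii), $\max_i|f(W_i)-F(W_i)|\le p^{-\ell-1}\|\alpha\|=o(\|F\|_2)$, uniformly over the space.

Given the training sample, take an $L^2$-orthonormal basis of the polynomials $F$. By (F3), its members have bounded fourth moments. Their empirical Gram matrix therefore tends to the identity, and their largest sample value is $O_p(n^{1/4})$. Uniformly in $v$, we obtain $\|v\|=(1+o_p(1))\sqrt n\|F\|_2$ and $\max_i|v_i|=O_p(n^{1/4})\|F\|_2$. This proves (2). □

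*Proof of Corollary 1.* We exhibit one good point on each path, by the usual operator argument for ridge regression [18]. For either network, let $\mathcal H$ be the reproducing kernel Hilbert space and $f$ the true regression function. We claim that

$$|\langle f,u\rangle_{\mathcal H}|\lesssim p^j\|u\|_2\qquad\text{for all }u\in\mathcal H. \tag{12}$$

For the propensity network, this holds because the kernel eigenvalues of degree at most $j$ are $\gtrsim p^{-j}$, by (4). For the outcome network, write $u=u_0(w)+u_1a$. Then $\langle f,u\rangle_{\mathcal H}=\langle q,u_0\rangle_{\mathcal H}+\beta u_1$, and positivity gives $\|u\|_2^2\gtrsim\|u_0\|_2^2+u_1^2$. So (12) holds there too.

Let $T$ and $\hat T$ be the population and training second-moment operators on $\mathcal H$. Take $\lambda=n^{-1/2}\log n$ and $t=1/(n\lambda)$. Then

$$h_t-f=(\hat T+\lambda)^{-1}(\xi-\lambda f),\qquad\xi=\frac1n\sum_i(y_i-f(z_i))\,k(\cdot,z_i).$$

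Second moments show that $\|\xi\|_{\mathcal H}$ and the Hilbert–Schmidt norm of $\hat T-T$ are $O_p(n^{-1/2})$. Hence $\hat T+\lambda\succeq(T+\lambda)/2$ with high probability. By (12) and $\gamma>4j$,

$$\|(T+\lambda)^{1/2}(h_t-f)\|_{\mathcal H}\lesssim\lambda^{-1/2}\|\xi\|_{\mathcal H}+\lambda p^j=O_p\big(n^{-1/4}/\sqrt{\log n}\big).$$

The left side bounds $\|h_t-f\|_2$. It also bounds a constant times $\sqrt\lambda\,\sup|h_t-f|$, so $\sup|h_t-f|=O_p(1/\log n)$.

Every weight-decay value is reachable. Theorem 3.5 therefore applies, with remainder $o_p(n^{-1/2})$. Assumption 1 and Lyapunov's theorem complete the proof. □

## REFERENCES

[1] Han P, Wang L. Estimation with missing data: beyond double robustness. *Biometrika*, 2013.

[2] Han P. Multiply robust estimation in regression analysis with missing data. *JASA*, 2014.

[3] Chan KCG, Yam SCP. Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science*, 2014.

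[4] Rostami M, Saarela O. Multiply robust estimator circumvents hyperparameter tuning of neural network models in causal inference. arXiv:2307.10536.

[5] Chernozhukov V, et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[6] Liang W, Yan Y. Empirical likelihood-based estimation and inference in randomized controlled trials with high-dimensional covariates. arXiv:2010.01772.

[7] Multiply robust inference of average treatment effects by high-dimensional empirical likelihood. arXiv:2509.00312.

[8] Cui Y, Tchetgen Tchetgen E. Selective machine learning of doubly robust functionals. arXiv:1911.02029.

[9] Dagdoug M, Haziza D. A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

[10] Breiman L. Stacked regressions. *Machine Learning*, 1996.

[11] Bruns-Smith D, Dukes O, Feller A, Ogburn EL. Augmented balancing weights as linear regression. arXiv:2304.14545.

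[12] Kindermann S, Zellinger W. A rational conjugate gradient method for linear ill-conditioned problems. arXiv:2306.03670.

[13] Synthetic outcome-augmented recursive learning as a checkpoint ensemble: optimal weight selection and oracle prediction. arXiv:2612.22799.

[14] Mei S, Misiakiewicz T, Montanari A. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 2022.

[15] Jacot A, Gabriel F, Hongler C. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[16] Vershynin R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[17] O'Donnell R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] Caponnetto A, De Vito E. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.
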